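# A SHORT PROOF OF UNIVERSALITY UNDER PROJECTION TYING IN SELF-ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer that uses one matrix for its queries, keys, and values (Q=K=V) can still approximate every continuous sequence-to-sequence map on the unit cube in $L^2$, at fixed width. The existing proof of this theorem uses seven lemmas, including a separation estimate for the Boltzmann operator. We give a self-contained proof with one elementary lemma. When the shared projection is scaled down and the output projection is scaled up, tied attention converges to summation. If the input is first encoded by distinct powers of three, the ternary digits of the result identify both the sequence and the token position. The lemma implements a lookup table, and it serves for both encoding and decoding. The proof also strengthens the theorem: one head of dimension one and one hidden neuron per feed-forward layer suffice, for every sequence length and hidden dimension.

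## 1 INTRODUCTION

Sharing the query, key, and value projections reduces the size of self-attention and often costs little accuracy (Kayyam et al., 2026). The paper *Expressivity and Limitations of Projection Tying in Self-Attention* (Anonymous, 2026) studies this constraint theoretically. Its main model-level result, Theorem 2.1 there, says that fully tied Transformers are universal approximators. For sequence length $L$ and hidden dimension $d_{\mathrm{hid}}$, it bounds the number of heads, the head dimension, and the feed-forward width by $CLd_{\mathrm{hid}}$, with $C$ an absolute constant.

The hard step is to make attention distinguish equal tokens in different contexts. With independent projections, one can set the queries and keys to zero and add up suitable token codes. Tying appears to exclude this, because the values then vanish too. The existing proof uses large, well-separated logits instead, and must estimate differences between Softmax-weighted averages.

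We observe that summation is still available as a limit. The logits are quadratic in the shared projection, while the values are linear in it. Multiplying that projection by $t$ and the output projection by $1/t$ therefore multiplies the logits by $t^2$ and changes nothing else. **Our contributions** are the following.

- **Context from ternary digits.** We replace the separation estimates by the continuity of Softmax at zero and the uniqueness of base-three expansions.
- **One feed-forward lemma.** A single lookup construction performs both quantization and value mapping.
- **Minimal sizes.** The number of heads, the head dimension, and the feed-forward width can all equal one. The known rate for Hölder targets is retained.

### 1.1 Related Work

Three lines of work are relevant. (i) **Transformer universality.** Yun et al. (2019) introduced the outline of quantization, contextual mapping, and value mapping, which we keep. Kajitsuka & Sato (2023) obtained a one-layer contextual mapping from the Boltzmann operator, and both He et al. (2026) and Anonymous (2026) build on it. Cheng et al. (2025) give a nonconstructive criterion that assumes token dimension at least two and draws on control theory for residual networks. The recent reductions to ordinary networks by de Feo (2026) and Hong et al. (2027) enlarge the token dimension and use independent projections, neither of which is allowed here. (ii) **Summing token codes.** This idea appears in Deep Sets (Zaheer et al., 2017), and with untied attention in Alberti et al. (2023) and Kajitsuka & Sato (2024). (iii) **Narrow residual networks.** Lin & Jegelka (2018) proved universality with one neuron per layer, and our lemma adapts their technique.

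Appendix A attributes each ingredient and compares the two proofs of the tied theorem.

### 1.2 Preliminaries

We use the model of Anonymous (2026), with no mask and no layer normalization. Write $[k]:=\{1,\dots,k\}$, $D:=d_{\mathrm{hid}}$, $n:=LD$, and $\sigma(s):=\max\{s,0\}$. The tokens of $X\in\mathbb R^{L\times D}$ are its rows. The vectors $e_1,\dots,e_D$ are the standard basis of $\mathbb R^D$, and $\mathbf 1$ is their sum.

**Tied self-attention.** A sublayer with $H$ heads of dimension $d$ has the form
$$\mathrm{Attn}(X)=X+\mathrm{Concat}_{h=1}^H\Big(\mathrm{Softmax}\big(XW_Q^{(h)}(XW_K^{(h)})^\top\big)XW_V^{(h)}\Big)W_O .$$
Here Softmax acts on rows, the three projections lie in $\mathbb R^{D\times d}$, and $W_O\in\mathbb R^{Hd\times D}$. The sublayer is *fully tied* if $W_Q^{(h)}=W_K^{(h)}=W_V^{(h)}$ for every $h$.

**Feed-forward units.** A feed-forward sublayer of width $W$ applies $x\mapsto x+W_2\sigma(W_1x+b_1)+b_2$ to each token, where $W_1,W_2^\top\in\mathbb R^{W\times D}$. We call the width-one map
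$$x\mapsto x+v\,\sigma(a^\top x-b)+c$$
a *unit*, in any dimension. Units act on matrices row by row.

**Transformer classes.** A Transformer adds a positional encoding $E$ to its input and then applies finitely many blocks. Each block is an attention sublayer followed by a feed-forward sublayer. We fix $E_{ij}:=i$, as in the original proof. Let $\mathfrak T_{Q=K=V}(H,d,W)$ be the class of fully tied Transformers of these sizes and any depth. It is contained in the classes $\mathfrak T_{Q=K}(H,d,W)$ and $\mathfrak T_{K=V}(H,d,W)$, which tie only the indicated pair.

Attention with zero weights is tied and equals the identity, so every unit on $\mathbb R^D$ is a tied block. Padding weights with zeros gives
$$\mathfrak T_{Q=K=V}(1,1,1)\subseteq\mathfrak T_{Q=K=V}(H,d,W).\tag{1.1}$$

## 2 UNIVERSAL APPROXIMATION WITH ONE TIED HEAD

We measure error by $\|F-T\|_{L^2}^2:=\int_{[0,1]^{L\times D}}\|F(X)-T(X)\|_F^2\,dX$, where $\|\cdot\|_F$ is the Frobenius norm.

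**Theorem 2.1** (Universality at every width)**.** *Let $L,D,H,d,W$ be positive integers. For every continuous $F:[0,1]^{L\times D}\to\mathbb R^{L\times D}$ and every $\varepsilon>0$, some $T\in\mathfrak T_{Q=K=V}(H,d,W)$ satisfies*
$$\|F-T\|_{L^2}<\varepsilon .$$
*All but one of its attention sublayers are the identity. This $T$ also belongs to $\mathfrak T_{Q=K}(H,d,W)$ and $\mathfrak T_{K=V}(H,d,W)$.*

The case $H=d=W=1$ gives Theorem 2.1 of Anonymous (2026) with $C=1$.

**Proof idea.** A first lookup replaces each input entry by a power of three that records its row, column, and grid interval. Tied attention then adds, up to an arbitrarily small error, the sum of all these powers to the first coordinate of each token. In the coordinate sum of token $i$, its own powers now occur twice, because of the residual connection, and those of the other tokens occur once. This number determines the position $i$ and the grid cell of the whole input. A second lookup writes the required output. Appendix B contains the complete proof.

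**Parameter efficiency.** For $\alpha$-Hölder targets and fixed $L,D$, the construction uses $\mathcal O(\varepsilon^{-n/\alpha})$ parameters (Appendix B.3). This is the order obtained by He et al. (2026) without tying and by Anonymous (2026) with tying.

## 3 CONCLUSION

Universality survives full tying because attention is needed only to compute one approximate sum, and rescaling lets a tied scalar head compute it. The rest of the network consists of two lookup tables and a final clipping step.

**Limitations:** The codes grow exponentially with the grid resolution. Like the original theorem, ours places no bound on the size or precision of the weights and says nothing about training. We do not revisit the separate head-level results of Anonymous (2026).

# Appendix

## A THE PROOF TECHNIQUES AND THEIR ORIGINS

The proof in Anonymous (2026, Appendices E.1–E.4) takes about sixteen pages and is the only earlier proof of the tied theorem that we know. Two of its seven lemmas are imported: the projection lemma of Park et al. (2021) and the Boltzmann separation lemma of Kajitsuka & Sato (2023). The proof below invokes no result from the literature.

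- **Contextual mapping.** Step 2 replaces Lemmas E.2 and E.4–E.7 of that paper. Encoding a set as a sum of distinct powers follows Zaheer et al. (2017). Computing a sum of codes by attention follows Alberti et al. (2023) and Kajitsuka & Sato (2024). Shrinking the input of a nonlinearity and rescaling its output is also a standard device (see, e.g., Kidger & Lyons, 2020). We use it here to make summation compatible with tying. Our codes let the fixed direction $\mathbf 1$ separate all tokens, so no projection lemma is needed.
- **Quantization and value mapping.** Lemma B.1 replaces the two constructions in Lemmas E.1 and E.3. Treating levels from the top down with single neurons comes from Lin & Jegelka (2018). Temporarily translating the targets out of the way is taken from the proof of Lemma E.3. Stating the lemma for segments lets it do both jobs.
- **Error control.** We use cells separated by gaps, as do He et al. (2026) and Anonymous (2026). The original proof bounds each module independently of the gap width and chooses that width last. We clip the output with the cut-off units of Lin & Jegelka (2018). No intermediate bounds are then needed, and the gaps can be fixed at the start.

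## B TECHNICAL DETAILS FOR SECTION 2

### B.1 Proof of Theorem 2.1

The proof has four steps. Steps 1 and 3 use the following lemma, which is proved in Appendix B.2.

**Lemma B.1** (Lookup)**.** *Let $r\ge1$, and let $a,u\in\mathbb R^r$ satisfy $a^\top u=1$. Consider segments, possibly single points,*
$$S_k=\{p_k+su:0\le s\le\ell_k\}\subset\mathbb R^r,\qquad \ell_k\ge0,\quad k\in[R],$$
*whose images under $x\mapsto a^\top x$ are pairwise disjoint. For any $y_1,\dots,y_R\in\mathbb R^r$, there is a composition of $2R$ units that sends every point of $S_k$ to $y_k$, for all $k$.*

*Proof of Theorem 2.1.* By (1.1), we may take $H=d=W=1$. Fix an integer $M\ge2$. The intervals
$$I_m:=\Big[\frac mM,\ \frac{m+1}M-\frac1{M^3}\Big],\qquad m=0,\dots,M-1,$$
are disjoint subsets of $[0,1)$ of total length $1-M^{-2}$. For $G\in\{0,\dots,M-1\}^{L\times D}$, define the cell
$$\Omega_G:=\{X: X_{ij}\in I_{G_{ij}}\text{ for all }i,j\}.$$

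**Step 1: Quantization to powers of three.** Assign to the triples $(i,j,m)\in[L]\times[D]\times\{0,\dots,M-1\}$ distinct codes $\gamma(i,j,m)\in\{1,3,\dots,3^{nM-1}\}$. Define $Z^G\in\mathbb R^{L\times D}$ by
$$Z^G_{ij}:=\gamma(i,j,G_{ij}).$$

Fix $j$. The $LM$ intervals $i+I_m$ are pairwise disjoint. Lemma B.1, with $r=1$ and $a=u=1$, gives a composition of scalar units sending each $i+I_m$ to $\gamma(i,j,m)$. A scalar unit applied to coordinate $j$ alone is a unit on $\mathbb R^D$: multiply its parameters $a,v,c$ by $e_j$. Treating the coordinates in turn, we obtain a composition of units $\Phi_1$ with
$$\Phi_1(X+E)=Z^G\qquad\text{for all }X\in\Omega_G .$$

**Step 2: Contextual mapping by summation.** For $t>0$, let $A_t$ be the tied attention sublayer with
$$W_Q=W_K=W_V=t\mathbf 1,\qquad W_O=\frac Lt\,e_1^\top .$$
If $z:=Z\mathbf 1$ is the vector of row sums of $Z$, then the vector of row sums of $A_t(Z)$ is
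$$A_t(Z)\mathbf 1=z+L\,\mathrm{Softmax}(t^2zz^\top)\,z .$$
As $t\to0$, every Softmax entry tends to $1/L$, so the $i$-th row sum tends to $z_i+\sum_k z_k$. For $Z=Z^G$, this limit is
$$2\sum_{j}\gamma(i,j,G_{ij})+\sum_{k\ne i}\sum_j\gamma(k,j,G_{kj}).\tag{B.1}$$

The codes are distinct powers of three, so (B.1) is a base-three expansion. Its nonzero digits identify all the triples $(k,j,G_{kj})$, and hence $G$. Any digit equal to $2$ identifies $i$. Different pairs $(G,i)$ therefore have different limits. There are finitely many pairs, so we can fix $t>0$ for which the $LM^n$ row sums $(A_t(Z^G)\mathbf 1)_i$ are pairwise distinct. Set $\Phi_2:=A_t$.

**Step 3: Value mapping.** Apply Lemma B.1, with $a=\mathbf 1$ and $u=e_1$, to the rows of all the matrices $\Phi_2(Z^G)$, regarded as one-point segments. Step 2 verifies its hypothesis. Taking the corresponding rows of $F(G/M)$ as targets gives a composition of units $\Phi_3$ with
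$$\Phi_3(\Phi_2(Z^G))=F(G/M)\qquad\text{for all }G .$$

**Step 4: Clipping and the error bound.** Let $B:=\max_{X,i,j}|F(X)_{ij}|$. Let $\Phi_4$ apply to each coordinate in turn the two scalar units
$$s\mapsto s-\sigma(s-B)=\min\{s,B\},\qquad s\mapsto s+\sigma(-s-B)=\max\{s,-B\}.$$
Define
$$T(X):=\Phi_4\circ\Phi_3\circ\Phi_2\circ\Phi_1(X+E).$$
The sublayer $\Phi_2$ and the first unit of $\Phi_3$ form one block, and every other unit is a block with identity attention. Thus $T\in\mathfrak T_{Q=K=V}(1,1,1)$.

For $X\in\Omega_G$, we have $T(X)=F(G/M)$ and $\|X-G/M\|_F\le\sqrt n/M$. By a union bound over the $n$ entries, the part of the cube outside all cells has measure at most $n/M^2$. There, the entries of both $F$ and $T$ lie in $[-B,B]$, so $\|F(X)-T(X)\|_F^2\le4nB^2$. Writing $\omega(\rho):=\sup\{\|F(X)-F(Y)\|_F:\|X-Y\|_F\le\rho\}$, we obtain
$$\|F-T\|_{L^2}^2\le\omega\Big(\frac{\sqrt n}{M}\Big)^2+\frac{4n^2B^2}{M^2}.\tag{B.2}$$
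Since $F$ is uniformly continuous, the right side is less than $\varepsilon^2$ for large $M$. □

### B.2 Proof of Lemma B.1

*Proof.* Put $s_k:=a^\top p_k$, so that the image of $S_k$ is $[s_k,s_k+\ell_k]$. These intervals are disjoint, so after relabeling we can choose thresholds $b_k$ with
$$b_1<s_1\le s_1+\ell_1<b_2<s_2\le s_2+\ell_2<\dots<b_R<s_R .$$
Choose $\tau$ so large that all the points $q_k:=y_k-\tau u$ satisfy $a^\top q_k\le b_1$. Define the units
$$\phi_k(x):=x-u\,\sigma(a^\top x-s_k),\qquad \psi_k(x):=x+\frac{q_k-p_k}{s_k-b_k}\,\sigma(a^\top x-b_k).$$
Then $\phi_k$ collapses $S_k$ to $p_k$, and $\psi_k$ sends $p_k$ to $q_k$. Both fix every point of the half-space $\{x:a^\top x\le b_k\}$, which contains $S_1,\dots,S_{k-1}$ and all of $q_1,\dots,q_R$.

Apply the maps $\psi_k\circ\phi_k$ in the order $k=R,R-1,\dots,1$. Each $S_k$ stays fixed until its turn, is then sent to $q_k$, and remains there. Adding $\tau u$ to the output bias of the last unit changes each $q_k$ into $y_k$. □

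### B.3 Parameter Efficiency

**Corollary B.1** (Hölder targets)**.** *Let $\alpha\in(0,1]$ and $0<\varepsilon<1$. Suppose that every entry of $F$ is bounded by $\Lambda$ in absolute value and is $\alpha$-Hölder with constant $\Lambda$ for the Frobenius norm. Then some $T\in\mathfrak T_{Q=K=V}(1,1,1)$ with $\mathcal O_{L,D,\Lambda,\alpha}(\varepsilon^{-n/\alpha})$ blocks and parameters satisfies $\|F-T\|_{L^2}<\varepsilon$.*

*Proof.* Here $B\le\Lambda$ and $\omega(\rho)\le\sqrt n\,\Lambda\rho^\alpha$, so (B.2) gives $\|F-T\|_{L^2}\le3n\Lambda M^{-\alpha}$. This is less than $\varepsilon$ for $M:=\lfloor(3n\Lambda/\varepsilon)^{1/\alpha}\rfloor+2$. The modules $\Phi_1$, $\Phi_3\circ\Phi_2$, and $\Phi_4$ use $2nM$, $2LM^n$, and $2D$ blocks, respectively. Each block has $5D+1$ parameters. □
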